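# A Converse to FutureFill: Splittable Sequence Models Are Built from Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast generation from convolutional models rests on one identity: wherever the input is cut, an output can be assembled from a short summary of the earlier tokens and a short summary of the later ones. We ask which nonlinear models satisfy such an identity. We prove that every analytic model with summaries of size $w$ is, near a generic input, a tree of ordered products in Lie groups. The groups have dimension at most $w^2$ and the tree has depth $O(w^3)$, whatever the context length. Conversely, every such tree has summaries of bounded size. We then study the cost of generating from a single product, which is a convolution with values in a group. Under the Orthogonal Vectors hypothesis, truly subquadratic time is possible exactly when the group is nilpotent.

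## 1 Introduction

Convolutional sequence models can be trained in near-linear time, but direct decoding of $L$ tokens takes quadratic time. Agarwal et al. [1] reduce this to $O(L\log^2L)$ with the FutureFill primitive. They also compress a prompt of any length into a cache of size $O(K)$, where $K$ is the number of tokens still to be generated.

Both results come from their Proposition 1. At any cut, an output of a convolution is the sum of two numbers. One is computed from the tokens before the cut and the other from the tokens after it, and neither computation sees the other side.

The identity would remain useful if the two numbers were short vectors, computed and combined by arbitrary neural networks. This suggests a large space of new nonlinear layers, and we ask what it contains. Call a model *$w$-splittable* if it satisfies such an identity with vectors of length $w$. We obtain two results.

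1. **Structure.** Near a generic input, an analytic $w$-splittable model is a tree of depth $O(w^3)$ whose gates multiply elements of Lie groups of dimension at most $w^2$. Conversely, trees of bounded depth and dimension are splittable with bounded $w$. The hypothesis mentions no linearity, associativity or invertibility. The groups are forced by the two summaries alone.

2. **Generation time.** A single gate gives a convolution in which the sum is replaced by a group product. Its cost is governed by how far the group is from commutative, as the table shows.

| Group | Time for $L$ tokens | Obstacle to improvement |
|---|---|---|
| Abelian | $O(L\log^2L)$, by [1] | |
| Nilpotent of class 2 | $O(L^{3/2}\log L)$ | Counting triangles on $\Theta(\sqrt L)$ vertices |
| Nilpotent of class $c\ge3$ | $O(L^{2-1/c!}\log L)$ | $L^{2-4/(c+2)-o(1)}$ under the hyperclique hypothesis |
| Not nilpotent | $O(L^2)$ | $L^{2-o(1)}$ under the Orthogonal Vectors hypothesis |

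### 1.1 Related Work

Dyadic algorithms for online multiplication go back to Fischer and Stockmeyer [2], and van der Hoeven [3] improves their logarithmic factors. Flash Inference [4] extends the method to layers that aggregate contributions by an associative operation, and Yau et al. [5] study models defined by a prefix scan. These works start from a given aggregation rule and derive algorithms. Our structure theorem derives the aggregation rule from the splitting identity.

Two special cases of the structure problem are classical. For $w=1$, the separability theory of Leontief [6] and Gorman [7] gives the form $\psi(\sum_j\phi_j(x_j))$ under nondegeneracy assumptions. If the summaries are combined bilinearly, one obtains a matrix product, as in the tensor-train decomposition [8]. We know of no earlier characterization for general $w$ and nonlinear combination.

Several ideas in the proofs come from elsewhere. Ranks of derivatives were used to measure communication by Abelson [9]. That a family of maps with few parameters under composition hides a group is a theme of Weil [10] and of Elekes and Szabó [11]. Our tree and its induction are modelled on Simon's factorization forests for finite semigroups [12], and our gate on Rees matrix semigroups [13]. The lower bounds use commutators as in Barrington's theorem [14], and adapt ideas from reductions for attention [15] and hypercliques [16].

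## 2 Setting

**Notation.** An interval is a set of consecutive positions. We write $x_I$ for the tokens in an interval $I$, and $x_{a:b}$ when $I=[a,b]$. Analytic means real analytic.

### 2.1 Splittable Models

A model with context length $L$ is an analytic vector-valued function $F(x_1,\dots,x_L)$ on a product of open subsets of $\mathbb R^d$. It predicts $\hat y_t=F(u_{t-L+1},\dots,u_t)$. It is **$w$-splittable** if for each $1\le j<L$ there are analytic maps $P_j,Q_j$ into $\mathbb R^w$ and an analytic $\Phi_j$ such that

$$F(x)=\Phi_j\big(P_j(x_{1:j}),\,Q_j(x_{j+1:L})\big).\tag{1}$$

For a scalar convolution, $w=1$, $P_j$ is an entry of FutureFill, and $\Phi_j$ is addition. Every $w$-splittable model has a prefill cache of size $wK$, consisting of one value of $P_j$ for each future position.

Both summaries matter. An arbitrary nonlinear recurrence $h_j=f_j(h_{j-1},x_j)$ supplies $P_j$, so a small prefill cache alone places no restriction on the maps $f_j$.

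### 2.2 Product Trees

A **product gate** maps vectors $z_0,\dots,z_q$ to

$$\psi\big(z_0,\ \ g_q(z_{q-1},z_q)\cdots g_2(z_1,z_2)\,g_1(z_0,z_1),\ \ z_q\big),$$

where the $g_i$ are analytic maps into one Lie group and $\psi$ is analytic. Any analytic function of two vectors is a product gate with the trivial group. We call this a binary gate.

A **product tree** is an ordered rooted tree with leaves $1,\dots,L$. Leaf $j$ holds an analytic function of $x_j$, and each internal node applies a product gate to its children. The tree has **dimension** $m$ if all its groups have dimension at most $m$ and all nodes below the root hold at most $m$ numbers. A scalar convolution is a single gate over $(\mathbb R,+)$.

## 3 The Structure of Splittable Models

**Theorem 1.**

*(a) Let $F$ be $w$-splittable. Every point of a dense open subset of its domain has a neighborhood on which $F$ is computed by a product tree of dimension $w^2$ and depth at most $(w+1)(4w^2+3)+2$.*

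*(b) A product tree of dimension $m$ and depth $H$ is $3mH$-splittable near each point of its domain.*

The proof of (a) has three steps. We first show that a block in the middle of the input also has a short summary. Thus the maps by which blocks act on the prefix summary have boundedly many parameters. We then show that a Lie group appears when lengthening a block adds no new parameters. Finally, an induction cuts the input into pieces where this happens.

### 3.1 Summaries of Blocks

All maps in this section are analytic and are considered near a base point $x^\circ$. Auxiliary variables range near the values they take there.

A map $A(x,y)$ *depends on $x$ through $T$* if $A(x,y)=\tilde A(T(x),y)$ for some analytic $\tilde A$. Its *rank in $x$*, at a given $x$, is the dimension of the space of functions

$$y\mapsto\partial_\xi A(x,y),$$

where $\xi$ ranges over directions in $x$. By analyticity, shrinking the connected domain of $y$ does not change this rank.

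Such ranks, like Jacobian ranks, are bounded and lower semicontinuous. Hence an arbitrarily small move of $x^\circ$ makes any finite collection of them locally constant. A small enough move preserves all identities already obtained. We will make three moves.

**Lemma 2.** *Suppose the rank of $A$ in $x$ is $r$ near the base point. Then $A$ depends on $x$ through a submersion $s$ into $\mathbb R^r$, each coordinate of which is a coordinate of $A(x,y_i)$ for a fixed $y_i$. If $A$ also depends on $x$ through $T$, then $s$ is an analytic function of $T$.*

The proof is in Appendix A.1. Our first move makes the rank of $F$ in $x_I$ locally constant for every interval $I$. Lemma 2 then gives the **summary** $s_I(x_I)$. By (1), summaries of proper prefixes and suffixes have dimension at most $w$. Call $I$ *inner* if $I\subseteq[2,L-1]$.

**Lemma 3.** *The summary of an inner interval has dimension at most $w^2$.*

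*Proof.* Let $I=[a,b]$. By Lemma 2, $F$ depends on $x_{1:b}$ through at most $w$ numbers, each a coordinate of $F(x_{1:b},y_i)$ for a fixed continuation $y_i$. Apply (1) at the cut $a-1$. It shows that $F(x_{1:b},y_i)$ depends on $x_I$ through $Q_{a-1}(x_I,y_i)\in\mathbb R^w$. So $F$ depends on $x_I$ through at most $w^2$ numbers, which bounds its rank. ∎

Replacing $x_I$ by $\sigma_I(s_I(x_I))$ leaves $F$ unchanged, where $\sigma_I$ is a right inverse of $s_I$ through the base point. Suppose $I$ is partitioned into consecutive intervals $I_0,\dots,I_q$. Making this replacement in each part and applying the last claim of Lemma 2 gives two merging rules.

**(M1)** The summary $s_I$ is an analytic function of $s_{I_0},\dots,s_{I_q}$.

**(M2)** Suppose $F$ depends on $x_I$ through $x_{I_0}$, $x_{I_q}$ and a group product $g_q(x_{I_{q-1}},x_{I_q})\cdots g_1(x_{I_0},x_{I_1})$. Then a product gate over that group computes $s_I$ from $s_{I_0},\dots,s_{I_q}$.

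### 3.2 Extracting a Lie Group

Write $h_j=s_{[1,j]}$. By (M1), each inner interval $I=[a,b]$ defines a transition

$$h_b=f_I(h_{a-1};x_I),$$

which depends on $x_I$ through $s_I$. The map $x\mapsto(h_{a-1},x_I)$ is a submersion. Hence $f_I$ is unique, and the transitions of adjacent intervals compose.

Let $\rho(I)\le w$ be the rank of $\partial f_I/\partial h$. Our second move makes these ranks locally constant as functions of $x$, and hence of $(h,x_I)$. By the chain rule, enlarging $I$ cannot increase $\rho(I)$.

Choose $\rho(I)$ coordinates of $f_I$ whose differentials in $h$ are independent, and call them $\pi_I$. By the constant rank theorem, the other coordinates are functions of these and of $x_I$. Thus

$$f_I(\,\cdot\,;x_I)=\iota_I(\,\cdot\,;x_I)\circ\pi_I(\,\cdot\,;x_I),$$

with intermediate space $\mathbb R^{\rho(I)}$.

A **chain** is a sequence of consecutive inner intervals $B_1,\dots,B_n$ such that each of them, and also their union, has the same value $\rho$. Write $z_k=x_{B_k}$, and abbreviate the maps of $B_k$ by $f_k,\iota_k,\pi_k$. Put

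$$\gamma_k=\pi_{k+1}\circ\iota_k,\qquad \gamma_{a,b}=\gamma_{b-1}\circ\cdots\circ\gamma_a .$$

The map $\gamma_k$ has parameters $z_k,z_{k+1}$. It is a local diffeomorphism of $\mathbb R^\rho$, because $f_{k+1}\circ f_k=\iota_{k+1}\circ\gamma_k\circ\pi_k$ has rank $\rho$. For $a<b$,

$$f_{B_a\cup\dots\cup B_b}=\iota_b\circ\gamma_{a,b}\circ\pi_a,\qquad \gamma_{a,b}=\pi_b\circ f_{b-1}\circ\dots\circ f_{a+1}\circ\iota_a.\tag{2}$$

Let $e(a,b)$ be the rank of $\gamma_{a,b}$ in $(z_{a+1},\dots,z_{b-1})$. Here $z_a,z_b$ are held fixed, and only the argument in $\mathbb R^\rho$ plays the role of $y$. Set $e(a,a)=e(a,a+1)=0$. Our third move makes these ranks locally constant for all of the finitely many chains.

By (2) and Lemma 3, $e(a,b)\le w^2$. Enlarging $[a,b]$ cannot decrease $e(a,b)$, since it composes $\gamma_{a,b}$ with diffeomorphisms that do not involve $z_{a+1},\dots,z_{b-1}$.

**Lemma 4.** *Let $k_0<\dots<k_q$ be indices in a chain, with $q\ge3$ and $e(k_{i-1},k_i)=e(k_0,k_q)=e$ for all $i$. Put $I_0=B_{k_0}$ and $I_i=B_{k_{i-1}+1}\cup\dots\cup B_{k_i}$. Then a product gate over a group of dimension $e$ computes the summary of $I_0\cup\dots\cup I_{q-2}$ from $s_{I_0},\dots,s_{I_{q-2}}$.*

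We use Lie's theorem [17, Section 1.4] in the following form. An $e$-dimensional space of analytic vector fields that is closed under brackets is the space of infinitesimal generators of an analytic local action of an $e$-dimensional Lie group.

*Proof.* Write $v_i=z_{k_i}$ and $x_{I_i}=(y_i,v_i)$ for $i\ge1$, and let $v_0=z_{k_0}$. Let $\Gamma_i=\gamma_{k_{i-1},k_i}$, which has parameters $(v_{i-1},y_i,v_i)$. Choose coordinates on the successive copies of $\mathbb R^\rho$ so that every $\Gamma_i$ is the identity at the base parameters. Vector fields below are taken on a small fixed ball around the base state.

*Step 1: a common space of vector fields.* Define

$$R_i=\{(\partial_\xi\Gamma_i)\circ\Gamma_i^{-1}:\ \xi\text{ a direction in }y_i\}.$$

This space has dimension $e$. For $1\le i<q$, let $\Theta_i=\Gamma_{i+1}\circ\Gamma_i$ and define

$$W_i=\{(\partial_\xi\Theta_i)\circ\Theta_i^{-1}:\ \xi\text{ a direction in }(y_i,v_i,y_{i+1})\}.$$

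Its dimension is $e(k_{i-1},k_{i+1})$, which equals $e$ by monotonicity. Directions in $y_{i+1}$ give the subspace $R_{i+1}$. Directions in $y_i$ give the pushforward $(\Gamma_{i+1})_*R_i$. All three spaces have dimension $e$, so

$$W_i=R_{i+1}=(\Gamma_{i+1})_*R_i\tag{3}$$

for all parameters near the base point.

Rewrite this as $R_i=(\Gamma_{i+1})_*^{-1}R_{i+1}$. The left side depends only on $(v_{i-1},y_i,v_i)$, and the right side only on $(v_i,y_{i+1},v_{i+1})$. Therefore, for $i<q$, the space $R_i$ depends on $v_i$ alone. At the base point, (3) shows that all the $R_i$ equal one space $\mathfrak g$. Consequently,

$$R_i=\mathfrak g\quad\text{whenever } i<q\text{ and }v_i=v_i^\circ.\tag{4}$$

*Step 2: closure under brackets.* Fix $v_1,v_2$ at their base values. By (3) and (4), $(\Gamma_2)_*X\in\mathfrak g$ for every $X\in\mathfrak g$ and every $y_2$. Differentiating at $y_2^\circ$ gives $[X,\partial_\xi\Gamma_2]\in\mathfrak g$. The fields $\partial_\xi\Gamma_2$ at this point fill $\mathfrak g$, so $\mathfrak g$ is a Lie algebra. Let $G$ be the group given by Lie's theorem, acting on the left.

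*Step 3: the product.* Let $\tau_i(v_i)$ be $\Gamma_{i+1}$ with parameters $(v_i,y_{i+1}^\circ,v_{i+1}^\circ)$. For $1\le i\le q-2$, put

$$\Lambda_i=\tau_i(v_i)\circ\Gamma_i\circ\tau_{i-1}(v_{i-1})^{-1}.$$

If $(y_i,v_i)$ is at its base value, then $\Lambda_i$ is the identity for every $v_{i-1}$. Now move $(y_i,v_i)$ along a segment from that value, keeping $v_{i-1}$ fixed. The field $\dot\Lambda_i\circ\Lambda_i^{-1}$ belongs to $W_i$, evaluated at $(y_{i+1}^\circ,v_{i+1}^\circ)$. By (3) and (4), it belongs to $\mathfrak g$.

Let $g$ be the path in $G$ that starts at the identity and for which $\dot gg^{-1}$ generates this field. The action of $g$ and the map $\Lambda_i$ solve the same differential equation with the same initial value, so they agree. The coefficients of the field in a basis of $\mathfrak g$ can be read from finitely many point values, and so are analytic in the parameters. Hence $\Lambda_i$ is the action of an analytic function $g_i(v_{i-1},y_i,v_i)\in G$.

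The definition of $\Lambda_i$ telescopes:

$$\gamma_{k_0,k_{q-2}}=\tau_{q-2}(v_{q-2})^{-1}\circ(g_{q-2}\cdots g_1)\circ\tau_0(v_0).$$

By (2), the transition of $I_0\cup\dots\cup I_{q-2}$ depends on its tokens through $v_0$, $v_{q-2}$ and this product. The same is then true of $F$, and (M2) finishes the proof. ∎

### 3.3 Building the Tree

*Proof of Theorem 1(a).* We build trees in which every node holds the summary of its interval. By (M1), two adjacent intervals can always be joined by a binary gate.

We prove by downward induction on $\rho$ that every inner interval with $\rho(I)\ge\rho$ has a tree of depth at most

$$H_\rho=(w+1-\rho)(4w^2+3).$$

The claim is vacuous for $\rho=w+1$. Let $\rho(I)=\rho$. Repeatedly remove from $I$ the shortest prefix whose value is $\rho$. This gives a chain $B_1,\dots,B_n$ and a remainder that is empty or has a larger value. Each $B_k$ without its last position is also empty or has a larger value. So each $B_k$ has depth at most $H_{\rho+1}+1$.

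Next we show, by induction on $e=e(a,b)$, that $B_a\cup\dots\cup B_b$ has depth at most

$$E_e=H_{\rho+1}+2+4e.$$

If $e=0$, then by (2) the transition does not depend on the middle blocks. At most one gate, over the trivial group, is needed to join $B_a,\dots,B_b$.

If $e\ge1$, set $k_0=a$. Let $k_i\le b$ be the least index with $e(k_{i-1},k_i)=e$, for as long as one exists. This gives intervals $I_0,\dots,I_q$ as in Lemma 4, followed by a possibly empty tail. The tail has depth at most $E_{e-1}$ by induction. For $i\ge1$, so does $I_i$ without its last block, by the minimality of $k_i$. Thus every $I_i$ has depth at most $E_{e-1}+1$.

If $q\ge3$, Lemma 4 joins $I_0,\dots,I_{q-2}$ with one gate. In all cases at most four pieces remain, each of depth at most $E_{e-1}+2$. Two levels of binary gates join them, giving depth at most $E_e$.

Since $e\le w^2$, attaching the remainder of $I$ gives depth at most $H_{\rho+1}+4w^2+3=H_\rho$. Finally, take $I=[2,L-1]$ and attach positions $1$ and $L$ with two binary gates, the second of which outputs $F$. Lemmas 3 and 4 bound the dimension by $w^2$. The base point was moved by an arbitrarily small amount, so the open set of points where the conclusion holds is dense. ∎

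Part (b) is proved in Appendix A.1. There we also show that the theorem would be false with abelian groups alone.

**Proposition 5.** *For tokens $x_i=(a_i,b_i)$, the model $F=\sum_{i<j}a_ib_j$ is 2-splittable. Any product tree of dimension $m$ that computes it on an open set using only abelian groups has depth at least $\log L/\log(4m+4)$.*

### 3.4 Limitations

Theorem 1 is local, and it says nothing about models defined only on a discrete vocabulary. It describes one splittable layer; a stack of such layers need not be splittable. We do not know whether the depth $O(w^3)$ is optimal.

## 4 Generation from Group Convolutions

A product gate may contain arbitrary analytic functions, so we need a finite description before discussing time. Fix a finite vocabulary $V\supseteq\{0,1\}$ and a real Lie algebra $\mathfrak g$ spanned by rational matrices. A filter is a table $\phi_j(a)\in\mathfrak g$, for $j\le L$ and $a\in V$. The **group convolution** has outputs

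$$\hat y_t=e^{\phi_1(u_t)}\,e^{\phi_2(u_{t-1})}\cdots e^{\phi_t(u_1)}.\tag{5}$$

Factors that read a bounded window of tokens are covered by treating the window as a token. Constants below may depend on $\mathfrak g$ and $V$.

The algebra is *nilpotent of class $c$* if $c$ is the least integer for which all brackets of $c+1$ elements vanish. In that case $e^Xe^Y=e^{X\star Y}$, where the Baker–Campbell–Hausdorff product $\star$ is polynomial. Class 1 means abelian, and then (5) reduces to $O(1)$ ordinary convolutions.

### 4.1 Nilpotent Groups: Subquadratic Generation

The schedule of Continuous-FutureFill [1] does not need commutativity.

> **Algorithm 1: FutureFill over a group**
>
> Set $C_1,\dots,C_L$ to the identity. For $t=1,\dots,L$:
> 1. Read $u_t$ and output $e^{\phi_1(u_t)}C_t$.
> 2. Let $n$ be the largest power of two dividing $t$.
> 3. For $1\le s\le\min(n,L-t)$, set $C_{t+s}\leftarrow e^{\phi_{s+1}(u_t)}\cdots e^{\phi_{s+n}(u_{t-n+1})}\,C_{t+s}$.

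The entry $C_{i+1}$ is updated at the positive times $t$ obtained by zeroing a possibly empty suffix of the binary expansion of $i$. The corresponding blocks $[t-n+1,t]$ partition $[1,i]$ and arrive from oldest to newest. Hence the output is (5). The difficulty is to compute the $n$ products in line 3 together.

**Theorem 6.** *If $\mathfrak g$ is nilpotent of class $c\ge2$, Algorithm 1 can be implemented with $O(L^{2-1/c!}\log L)$ arithmetic operations and one matrix exponential per output.*

*Proof.* Store all products as elements of $\mathfrak g$, using $\star$. Allow a blank token whose filter values are zero. Let $T_c(n)$ be the cost of computing all products (5) for $n$ tokens given in advance. We show that $T_c(n)=O(n^{2-1/c!}\log n)$. For $c=1$ this is the FFT.

Let $\mathfrak z$ be the span of the brackets of $c$ elements. It is central, and $\mathfrak g/\mathfrak z$ has class $c-1$. Fix a linear complement of $\mathfrak z$. Divide the lags into blocks of length $B=\lceil n^{1/c}\rceil$. Write the product over block $k$ at time $t$ as $U_{k,t}+Z_{k,t}$, with $U_{k,t}$ in the complement and $Z_{k,t}\in\mathfrak z$. By centrality, the full product is

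$$(U_{1,t}\star U_{2,t}\star\cdots)+\sum_kZ_{k,t}.$$

The values $U_{k,t}$ are determined in $\mathfrak g/\mathfrak z$. For one block and $B$ consecutive times, they come from an instance of length $2B$. Computing and multiplying all of them costs $O((n/B)^2T_{c-1}(2B))$.

For the central terms, note that $Z_{k,t}$ is a sum of terms involving at most $c$ lags each. Let $\kappa_S$ collect the terms involving exactly the set of lags $S$, as a function of the tokens at those lags. Set $\kappa_S=0$ if $S$ is not within one block. Each value of $\kappa_S$ is computed in $O(1)$ operations, by inclusion–exclusion over the products indexed by subsets of $S$.

Write $S=j+\Sigma$ with $0\in\Sigma\subseteq[0,B-1]$. For a fixed shape $\Sigma$ and a fixed assignment $\alpha\in V^\Sigma$, the contribution to $\sum_kZ_{k,t}$ is

$$\sum_j\kappa_{j+\Sigma}(\alpha)\,\mathbf 1\big[u_{t+1-j-\sigma}=\alpha_\sigma\text{ for all }\sigma\in\Sigma\big].$$

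This is an ordinary convolution, and there are $O(B^{c-1})$ pairs $(\Sigma,\alpha)$. Thus

$$T_c(n)=O\big(n^2B^{-1/(c-1)!}\log n+B^{c-1}n\log n\big)=O(n^{2-1/c!}\log n).$$

Line 3 is an instance with $n$ tokens followed by $n$ blanks. Each power of two $n$ occurs at most $L/n$ times. Summing over $n$ gives the bound. ∎

### 4.2 Lower Bounds

We work on a randomized word RAM. The filter is part of the input, and its coordinates in a fixed rational basis have $O(\log^2L)$ bits. An algorithm need only approximate the outputs of operator norm at most 2, to within $2^{-3\log^2L}$. Logarithms are in base two. We use two hypotheses.

- **Orthogonal Vectors (OV).** For each $\delta>0$ there is a $C$ such that no $O(N^{2-\delta})$ algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair. This follows from the Strong Exponential Time Hypothesis [18].
- **Hyperclique** [19]. For $k\ge4$ and $\delta>0$, no $O(n^{k-\delta})$ algorithm detects a $k$-clique in a 3-uniform hypergraph on $n$ vertices.

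**Theorem 7.** *Suppose (5) can be computed in time $O(L^\beta)$, where $\beta\ge1$ and all tokens are given in advance.*

*(a) If $\mathfrak g$ is nilpotent and not abelian, the triangles of an $N$-vertex graph can be counted in time $\tilde O(N^{2\beta})$.*

*(b) If $\mathfrak g$ is nilpotent of class $c\ge3$, the hyperclique hypothesis implies $\beta\ge2-4/(c+2)$.*

*(c) If $\mathfrak g$ is not nilpotent, the OV hypothesis implies $\beta\ge2$.*

The proof is in Appendix A.2. Together, Theorems 6 and 7(c) show that, under OV, an exponent below 2 is achievable exactly for nilpotent groups.

Nesting is also costly, even over $(\mathbb R,+)$. For consecutive blocks $I_k$, the model $\sum_k\exp(\tau\langle a_k,x_{I_k}\rangle)$ is 2-splittable and has a tree of depth two. It directly produces the exponential sums used to prove part (c), so OV also rules out evaluating it at all positions, to the same accuracy, in truly subquadratic time.

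## 5 Conclusions

Near generic inputs, the analytic models that satisfy the FutureFill identity with bounded summaries are the bounded-depth, bounded-dimension trees of Lie group products. All of them have an $O(K)$ prefill cache. Fast generation is more restrictive: under the stated hypotheses, a group convolution can be quasilinear for all filters only if its group is abelian or nilpotent of class 2.

The exact exponents for nonabelian nilpotent groups remain open. The first case is the Heisenberg group, where our upper bound is $3/2$ and quasilinear generation would give near-quadratic triangle counting.

## A Deferred Proofs

### A.1 Proofs for Section 3

*Proof of Lemma 2.* As $y$ and the coordinate $\nu$ vary, the covectors $d_xA_\nu(x^\circ,y)$ span a space of dimension $r$. Choose a basis among them, and let $s$ consist of the corresponding functions $A_{\nu_i}(x,y_i)$.

Their differentials remain independent near $x^\circ$. Since the rank is constant, they span every $d_xA_\nu(x,y)$ there. Complete $s$ to a coordinate system for $x$. The derivatives of $A$ in the added coordinates vanish, so $A$ depends on $x$ through $s$.

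Suppose $A$ also depends on $x$ through $T$. Repeat the construction with the $y_i$ inside the neighborhood where this factorization holds. The resulting submersion $s'$ is a function of $T$ and also a function of $s$. Both $s$ and $s'$ have rank $r$, so they differ by a local diffeomorphism. Hence $s$ is a function of $T$. This argument also applies, with the same $s$, at every nearby base point. ∎

*Proof of Theorem 1(b).* Fix a cut. The nodes with leaves on both sides form a path of at most $H$ gates. For each such gate, consider the children lying entirely to the left of the cut. Record the values of the first and last of these children. Also record, in local coordinates, the product of the factors that involve only these children.

These at most $3mH$ numbers form $P_j$. Define $Q_j$ symmetrically. Each gate on the path has at most one child crossing the cut, so the path can be evaluated from the bottom up using $P_j$ and $Q_j$. ∎

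*Proof of Proposition 5.* At any cut, $F$ is the sum of its values on the two sides and of the product $(\sum_{\rm left}a_i)(\sum_{\rm right}b_j)$. So it is 2-splittable.

Suppose a gate has children $I_0,\dots,I_q$ with $q\ge4m+4$. Choose one position in each of $I_1,I_3,\dots,I_{4m+3}$. Call them $j_1<\dots<j_{2m+2}$, and freeze all other tokens. Each factor of the gate now involves at most one free token. By commutativity, $F$ depends on the tokens at $j_1,j_3,\dots,j_{2m+1}$ through one group element. Its rank in these tokens is therefore at most $m$.

However,

$$\frac{\partial^2F}{\partial a_{j_{2r-1}}\,\partial b_{j_{2s}}}=\mathbf 1[r\le s],\qquad 1\le r,s\le m+1,$$

so this rank is at least $m+1$, a contradiction. Every gate thus has at most $4m+4$ children, which gives the depth bound. ∎

### A.2 Proof of Theorem 7

**Summing over pairs.** Take $O(1)$ families of vectors $a_k^i,b_l^i\in\{0,1\}^D$, with $k,l\in\mathbb Z_N$ and $D\le N$. Put $\theta_i(k,l)=\langle a_k^i,b_l^i\rangle$. A family with $\theta_i\equiv1$ is allowed. For constant $R$ and $X_r\in\mathfrak g$, consider the word

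$$W(\theta)=e^{\theta_{i_1}X_1}\cdots e^{\theta_{i_R}X_R}.$$

Set $L=2NRD$ and $\phi_j(0)=0$. In order of increasing lag, the values $\phi_j(1)$ form $N$ blocks followed by zeros. Block $k$ consists of $R$ runs, and run $r$ lists the coordinates of $a_k^{i_r}$, each multiplied by $X_r$.

From newest to oldest, the tokens form blocks $l=0,\dots,2N-1$. Block $l$ is the concatenation of $b_l^{i_1},\dots,b_l^{i_R}$, with $l$ taken modulo $N$. Factors within a run commute, so for $0\le\Delta<N$,

$$\hat y_{L-\Delta RD}=\prod_{k=0}^{N-1}W(\theta(k,k+\Delta)).$$

Let $\varepsilon=2^{-\lceil\log^2N\rceil}$. We will choose words satisfying $W(\theta)=e^{\varepsilon Y(\theta)}$ with $\|Y(\theta)\|\le N^{O(1)}$. The displayed output then equals

$$I+\varepsilon\sum_kY(\theta(k,k+\Delta))+O(\varepsilon^2N^{O(1)}).$$

For large $N$ its norm is at most 2, and the algorithm's error is at most $\varepsilon^2$. Summing over $\Delta$, one run determines

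$$\sum_{k,l}Y(\theta(k,l))\quad\text{to within }\varepsilon N^{O(1)}.\tag{6}$$

**Parts (a) and (b).** Choose basis elements with $Z=[A_1,[A_2,\dots[A_{c-1},A_c]\dots]]\ne0$. Let $W$ be the corresponding nested group commutator of $e^{\varepsilon\theta_1A_1},e^{\theta_2A_2},\dots,e^{\theta_cA_c}$. Longer brackets vanish, so $W=e^{\varepsilon\theta_1\cdots\theta_cZ}$. By (6) and rounding, we obtain the integer

$$\sum_{k,l}\theta_1(k,l)\cdots\theta_c(k,l).\tag{7}$$

For (a), let $M$ be an adjacency matrix and $D=N$. Take $a_k^1=a_k^2$ to be row $k$ of $M$, take $b_l^1$ to be row $l$, and take $b_l^2$ to be the $l$-th unit vector. Set any other $\theta_i$ to 1. Then (7) is $\sum_{k,l}(M^2)_{kl}M_{kl}$, which is six times the number of triangles. Here $L=O(N^2)$.

For (b), take a 3-uniform hypergraph on $n$ vertices. Let $k=(v_1,\dots,v_c)$ and $l=(v_1',\dots,v_c')$ range over tuples of vertices, so $N=n^c$. Index the $D=n^2$ coordinates by pairs $(v,v')$, and define:

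- $a_k^i(v,v')=1$ exactly when $v=v_i$ and $v_1,\dots,v_c,v'$ are distinct and form a clique;
- $b_l^i(v,v')=1$ exactly when $v'=v_i'$ and $v_1',\dots,v_c',v$ are distinct and form a clique.

Every triple drawn from the two tuples has at most one vertex in one of them. So $\prod_i\theta_i(k,l)$ is 1 if the $2c$ vertices are distinct and form a clique, and is 0 otherwise. Since $L=O(n^{c+2})$, the hypothesis gives $\beta(c+2)\ge2c$.

**Part (c).** Engel's theorem states that $\mathfrak g$ is nilpotent if every $\operatorname{ad}X$ is nilpotent. Hence the $X$ with nilpotent $\operatorname{ad}X$ form a proper algebraic subset. Choose $X$ outside it with integer coordinates, and let $\lambda\ne0$ be an eigenvalue of $\operatorname{ad}X$.

There are a complex linear functional $\ell$ on $\mathfrak g$ and a basis element $A$ such that $\ell\circ\operatorname{ad}X=\lambda\ell$ and $\ell(A)=1$. Extend $\ell$ linearly to all matrices. Its coefficients can be taken to be fixed algebraic numbers.

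Given an OV instance with $D=C\log N$, let $\theta(k,l)=\langle a_k,b_l\rangle$, and let $n_i$ count the pairs with $\theta=i$. Choose a power of two $\tau=\Theta(1/D)$ with $|\lambda|\tau D\le1$. For each $r=0,\dots,D$, use the word

$$W=e^{r\tau\theta X}e^{\varepsilon A}e^{-r\tau\theta X}=\exp\big(\varepsilon\,e^{r\tau\theta\operatorname{ad}X}A\big).$$

Here $\|Y(\theta)\|\le e^{O(D)}=N^{O(1)}$. Applying $\ell$ to (6) gives, to within $\varepsilon N^{O(1)}$,

$$S_r=\sum_{i=0}^Dn_i\zeta_i^{\,r},\qquad \zeta_i=e^{\lambda\tau i}.$$

Write

$$\prod_{i=1}^D\frac{z-\zeta_i}{1-\zeta_i}=\sum_{r=0}^D\mu_rz^r .$$

Then $n_0=\sum_r\mu_rS_r$. We have $|\zeta_i|\le3$. We also have $|1-\zeta_i|=\Omega(1/D)$ for $i\ge1$, since $|e^z-1|\ge|z|/4$ when $|z|\le1$. Therefore

$$\sum_r|\mu_r|\le O(D)^D=2^{O(\log N\log\log N)}.$$

The total error in $n_0$ is $o(1)$, so rounding recovers the number of orthogonal pairs. The reduction makes $D+1$ runs of length $O(N\log N)$ and takes time $\tilde O(N^\beta)$ for every constant $C$. The OV hypothesis therefore gives $\beta\ge2$. ∎
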